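# Minimax rates for integral curves at every noise level

Claude

*Autonomous unpublished manuscript*

**Abstract:** A vector field of Hölder smoothness $s\ge1$ in $\mathbb R^d$, $d\ge2$, is observed at $n$ independent uniform points. For Gaussian noise of every level $\sigma\in[0,1]$, we find the minimax rate for estimating an integral curve that neither stops nor returns to itself, and for estimating its distance to a region. With exact data the rate is $n^{-s(2s+d)/(d(2s+d-1))}$ if $d\ge3$. In the plane this power is multiplied by $(\log n)^{-s/(2s+1)}$. No noise law permits a faster rate. Every exponent strictly between this one and the classical $s/(2s+d-1)$ is the minimax exponent for some fixed noise law. For $s=2$ and $d=3$, the rates are $n^{-1/3}$ for fixed Gaussian noise, $n^{-7/15}$ for uniform noise, and $n^{-7/9}$ without noise.

**Keywords and phrases:** integral curves, minimax lower bounds, random design, small noise, irregular noise.

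Consider a bounded open set $G\subset\mathbb R^d$, $d\ge2$, of Lebesgue measure 1, and observations

$$(X_i,V_i)=(X_i,\,v(X_i)+\zeta_i),\qquad i=1,\dots,n,$$

of an unknown vector field $v$. Fix $a\in G$ and $T>0$, and let $x_v$ solve

$$\dot x_v(t)=v(x_v(t)),\quad 0\le t\le T,\qquad x_v(0)=a.$$

We want to estimate $x_v$ and its Euclidean distance to a closed set $\Gamma$,

$$D(v)=\min_{0\le t\le T}\operatorname{dist}(x_v(t),\Gamma).$$

In diffusion tensor imaging, $x_v$ models a fiber, and $D(v)=0$ means that the fiber reaches $\Gamma$.

For twice continuously differentiable fields, Koltchinskii, Sakhanenko and Cai [8] constructed an estimator of $x_v$ with error of order $n^{-2/(d+3)}$. Koltchinskii and Sakhanenko [7] proved limit theorems for the resulting estimator of the distance. Sakhanenko [12, 13] showed that the rate is optimal for a fixed regular noise density.

The assumptions of [7], however, admit every centered noise with four moments. They include rounding errors, modeled as uniform noise, and also $\zeta_i=0$. In the latter case the normal limit in [7, Theorem 2] has variance zero, because the remaining fluctuations are tangent to the curve (see Oh and Sakhanenko [10, Lemma 3.1]). This note determines how far the rate can be improved within the model.

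We work under the following conditions.

(A1) The $X_i$ are independent and uniform in $G$. The $\zeta_i$ are i.i.d. and independent of the $X_i$.

(A2) The field $v$ vanishes outside $G$ and $\|v\|_s\le L$, where $s\ge1$, $m=\lceil s\rceil-1$ and

$$\|v\|_s=\max_{|\beta|\le m}\sup_y|\partial^\beta v(y)|+\max_{|\beta|=m}\sup_{y\ne y'}\frac{|\partial^\beta v(y)-\partial^\beta v(y')|}{|y-y'|^{s-m}}.$$

(A3) For a given $\gamma>0$, $\ |x_v(t)-x_v(u)|\ge\gamma|t-u|$ for all $t,u\in[0,T]$.

Condition (A3) is condition (A5) of [7]. Let $\mathcal V$ be the class of fields satisfying (A2) and (A3). Call a field *interior* if it satisfies them with a smaller $L$ and a larger $\gamma$. We assume that an interior field exists.

We say that $r_n$ is the *optimal rate* if both of the following hold.

(U) There are estimators $\hat X_n$ such that

$$\sup_{v\in\mathcal V}\mathbb E\sup_{t\le T}|\hat X_n(t)-x_v(t)|\le Cr_n.$$

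(L) For every interior $v_0$, every $\eta>0$ and every closed $\Gamma$ with $0<D(v_0)<\operatorname{dist}(a,\Gamma)$, there are $c>0$ and $n_0$ such that

$$\inf_{\hat D}\ \sup_{v\in\mathcal V,\ \|v-v_0\|_s\le\eta}\mathbb P\{|\hat D-D(v)|\ge cr_n\}\ge\frac13,\qquad n\ge n_0.$$

The distance to $\Gamma$ is a 1-Lipschitz function of the curve in the uniform norm. Thus (U) and (L) give matching bounds both for the curve and for the distance. No smoothness of $\Gamma$ or uniqueness of the closest point is required.

For $t\ge0$, with $1/0=\infty$, put

$$\ell_n(t)=\begin{cases}\log\big(e+\min\{n,1/t\}\big),&d=2,\\ 1,&d\ge3.\end{cases}$$

**Theorem 1.** *Assume (A1–3), and let $\zeta_i\sim\mathcal N(0,\sigma^2I)$ with $0\le\sigma\le1$. The optimal rate is*

$$r_n(\sigma)=\left[\frac1n\left(\sigma^2+\frac{n^{-2s/d}}{\ell_n(\sigma n^{s/d})}\right)\right]^{\frac{s}{2s+d-1}}.\tag{1}$$

*The constants $C,c,n_0$ do not depend on $\sigma$. Moreover, (U) holds with $r_n(\sigma)$ for every centered noise with $\mathbb E|\zeta_1|^2\le d\sigma^2$, and (L) holds with $r_n(0)$ for every noise law.*

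Define

$$\vartheta(\alpha)=\frac{s}{\alpha s+d}\cdot\frac{2s+d}{2s+d-1},\qquad 0\le\alpha\le2.$$

The exponent in (1) is $\vartheta(2)$ for fixed $\sigma>0$ and $\vartheta(0)$ for $\sigma=0$. Noise laws that do not depend on $n$ fill the interval between them.

**Theorem 2.** *Assume (A1–3).*

*(a) If $\zeta_i$ is uniform in $[-1/2,1/2]^d$, the optimal rate is $n^{-\vartheta(1)}$.*

*(b) For each $\alpha\in(0,2)$ there is a centered noise law, with a density and exponential tails, for which the optimal rate is $n^{-\vartheta(\alpha)}$.*

The perturbations of $v_0$ used for (L) are infinitely differentiable and compactly supported in $G$. For $s=2$, the lower bounds therefore also hold under the smoothness assumptions of [7]. The estimators use the parameters of the model and a search over a finite net of curves. We make no claim about adaptation or computing time.

Some special cases show the size of the effects.

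- Let $s=2$ and $d=3$. As $\sigma$ decreases, the rate $(\sigma^2/n)^{1/3}$ improves until $\sigma$ reaches $n^{-2/3}$, and then it stays at $n^{-7/9}$. Uniform noise of fixed size gives $n^{-7/15}$.

- Let $s=2$ and $d=2$. Fixed Gaussian noise gives $n^{-2/5}$, uniform noise gives $n^{-3/5}$, and exact data give $n^{-6/5}(\log n)^{-2/5}$.

- Let $\sigma=0$. A perturbation in a tube free of design points moves the curve by $n^{-s/(d-1)}$. Independent bumps of width $n^{-1/d}$, as in Bakhvalov [1], move it by $n^{-(2s+1)/(2d)}$. For every $s\ge1$ and $d\ge2$, both are polynomially smaller than the optimal rate. For $s=2$, $d=3$, they are $n^{-1}$ and $n^{-5/6}$.

Our lower bound uses a tube containing many design points and hides it behind a random oscillation of the field. The oscillation is larger than the perturbation in the tube, but it averages out along the curve. It must hide that perturbation even from exact observations that lie close together. The cost of a pair at scaled distance $|u|$ is $|u|^{-2}$, which is locally integrable only if $d\ge3$. This explains the logarithm in the plane, where the estimator attains (1) by using close pairs.

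Several earlier results are related. Chen and Gao [4] found the rates for integrals over known submanifolds at a fixed noise level. For integrals over the whole domain, Krieg, Novak and Sonnleitner [9] treated exact i.i.d. samples, and Blanchet, Chen, Lu and Ying [2] treated small Gaussian noise. Reiß and Selk [11] studied such integrals under one-sided noise. Faster rates for integral curves are known when the locations can be chosen adaptively. See Heinrich and Milla [6] for exact data and Chang, Hu and Mostajeran [3] for noisy data.

The proofs borrow the method of two priors [15], local interpolation followed by control variates [2, 9], and Monte Carlo Picard iteration (see, e.g., [5]). Differences over close pairs are familiar from variance estimation [14]. The rounding identity used for uniform noise is the classical one behind dithering.

Below, constants $C,c>0$ do not depend on $n$, $\sigma$ or $v$. Let $\mathcal C=\{x_v:v\in\mathcal V\}$. Every field satisfying (A2) is Lipschitz with constant $L_1=dL$. By (A3), curves in $\mathcal C$ have speed at least $\gamma$. They therefore stay at distance at least $3b$ from $G^c$, where $b=\gamma/(3L_1)$. Also,

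$$\operatorname{Leb}\{t\in[0,T]:|q(t)-y|\le r\}\le 2r/\gamma,\qquad q\in\mathcal C,\ y\in\mathbb R^d.\tag{2}$$

We start with a maximal inequality of a standard kind.

**Lemma 1.** *Let $Z_i,Z_j'$ be finitely many independent random elements. If the vectors $k_i(u,Z_i)$ are centered, then*

$$\mathbb E\sup_{t\le T}\Big|\sum_i\int_0^tk_i(u,Z_i)\,du\Big|^2\le C\sum_i\mathbb E\Big(\int_0^T|k_i(u,Z_i)|\,du\Big)^2.$$

*The same holds for double sums of terms $k(u,Z_i,Z_j')$ that are centered given $Z_i$ and centered given $Z_j'$.*

*Proof.* Work coordinatewise and symmetrize, doing so twice and conditionally in the second case. Then split the integrands into positive and negative parts. Given the $Z$'s, it remains to bound $F(t)=\sum\epsilon_i\epsilon_j'a_{ij}(t)$, or its one-index analogue. Here the signs are independent, and the $a_{ij}$ are continuous, nondecreasing and zero at 0.

Put $A(t)=\sum a_{ij}(t)^2$. For $u\le t$,

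$$\mathbb E|F(t)-F(u)|^4\le9\Big(\sum(a_{ij}(t)-a_{ij}(u))^2\Big)^2\le9(A(t)-A(u))^2.$$

Dyadic chaining in the variable $A(t)$ gives

$$\big\|\sup_t|F(t)|\big\|_4\le\sum_{k\ge0}\big(9\cdot2^{-k}A(T)^2\big)^{1/4}\le CA(T)^{1/2}.$$

Square this bound and average over the $Z$'s. □

Centering the integrands increases the right-hand side by at most a constant factor. We may therefore evaluate it before centering.

The main step of the lower bound is an interpolation estimate. For a polynomial $p(u)=\sum c_\beta u^\beta$, let $\|p\|_*=\sum2^{|\beta|}|c_\beta|$. This norm is submultiplicative.

**Lemma 2.** *There is $\lambda_0=\lambda_0(d)\in(0,1]$ with the following property. Fix $u_0\in[-1/2,1/2]^d$ and $0\le\mu\le\lambda_0$. Suppose each of at most $n$ independent trials produces at most one point, with subprobability density $\mu/n$ on $(-1,1)^d$. Order the resulting points $u_1,\dots,u_k$ by increasing $\delta_j=|u_j-u_0|$, and put $\delta_1=\infty$ if $k=0$. Then almost surely one can choose a polynomial $p$ with $p(u_0)=1$ and $p(u_1)=\dots=p(u_k)=0$ so that, for $0<\delta\le1$,*

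$$\mathbb E\big[2^k\|p\|_*^2;\ \delta_1\ge\delta\big]\le\begin{cases}C\log(3/\delta),&d=2,\\ C,&d\ge3.\end{cases}$$

*Proof.* The affine function

$$p_j(u)=1-\langle u-u_0,u_j-u_0\rangle/\delta_j^2$$

equals 1 at $u_0$, vanishes at $u_j$, and has $\|p_j\|_*\le C/\delta_j$. For $d\ge3$, take $p=\prod_jp_j$. Independence gives

$$\mathbb E\,2^k\|p\|_*^2\le\Big(1+\frac{C\mu}n\int_{|u|<2\sqrt d}|u|^{-2}du\Big)^n\le C.$$

Let $d=2$, so that $\delta_j<3$ for $j\le k$. If $k\le1$, use the same product. This case contributes at most $1+C\log(3/\delta)$.

If $k\ge2$, let $\phi$ be the angle from $u_1-u_0$ to $u_2-u_0$. The affine function equal to 1 at $u_0$ and to 0 at $u_1,u_2$ has gradient of length

$$\frac{|u_1-u_2|}{\delta_1\delta_2|\sin\phi|}\le\frac2{\delta_1|\sin\phi|}.$$

Use it in place of $p_1p_2$ when $|\sin\phi|>\delta_2$. Then

$$2^k\|p\|_*^2\le\frac{C}{\delta_1^2\max\{\delta_2^2,\sin^2\phi\}}\prod_{j\ge3}\frac C{\delta_j^2}.$$

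Fix the two trials that give $u_1,u_2$, and fix these two points. The expectation of the last product, on the event that no other trial falls within $\delta_2$ of $u_0$, is at most

$$\big(1+C_1\mu n^{-1}\log(3/\delta_2)\big)^n\le(3/\delta_2)^{C_1\mu}.$$

Also, $\int_0^{2\pi}d\phi/\max\{\delta_2^2,\sin^2\phi\}\le C/\delta_2$. Sum over the ordered pairs of trials and integrate in polar coordinates. The contribution of $k\ge2$ is at most

$$C\mu^2\int_\delta^3\frac{d\delta_1}{\delta_1}\int_0^3(3/\delta_2)^{C_1\mu}\,d\delta_2.$$

It suffices to take $C_1\lambda_0\le1/2$. □

Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The distance $H$ dominates total variation and is not increased by Markov kernels. Its square is jointly convex and subadditive over products. Shifting a density $f$ by $u$ moves it by at most $|u|\,\|\nabla\sqrt f\|_2$ in this distance.

To treat all our noise laws together, suppose that $\zeta$ can be generated jointly with a discrete label $J$ such that

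$$S\cdot H\big(\mathcal L(\zeta\mid J),\mathcal L(\zeta+u\mid J)\big)\le|u|,\qquad u\in\mathbb R^d,\tag{3}$$

for some $S=S(J)\ge0$. Every law satisfies (3) with $S=0$, and $\mathcal N(0,\sigma^2I)$ satisfies it with $S=\sigma$. Given $\rho>0$, put

$$U=S/\rho^s,\qquad\mathcal I=\mathbb E\min\{1,U^{-2}\},\qquad\mathcal I'=\mathbb E\big[\ell_n(U)\min\{1,U^{-2}\}\big].$$

Note that $\mathcal I\le\mathcal I'$.

**Proposition 1.** *There is $\lambda>0$ for which the following holds. Let the noise law, which may depend on $n$, satisfy (3). Suppose that $\rho=\rho_n\to0$, $h=h_n\to0$, and*

$$n\rho^d\mathcal I\le\lambda,\qquad nh^{2s+d-1}\mathcal I'\le\lambda\rho^{2s},\qquad\rho^{s+1/2}=o(h^s).\tag{4}$$

*Then (L) holds with $r_n=h^s$. The constants $\lambda$ and $c$ do not depend on the noise laws or on the sequences $\rho_n,h_n$.*

*Proof. Step 1: the priors.* Write $x_0=x_{v_0}$. Choose $\tau>0$ and $y_*\in\Gamma$ with $|y_*-x_0(\tau)|=D(v_0)$. Let $\nu$ be the unit vector pointing from $x_0(\tau)$ to $y_*$. Fix $\tau_0\in(0,\tau)$ with $L_1(\tau-\tau_0)\le1/4$.

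Let $\chi:\mathbb R^d\to[0,1]$ be smooth, supported in $(-1,1)^d$, and equal to 1 on $[-1/2,1/2]^d$. Let $\mathcal Z$ be the set of points of $\rho\mathbb Z^d$ within distance $b$ of the curve $x_0$. Define

$$g(y)=h^{s-1}\int_{\tau_0}^\tau\chi\Big(\frac{y-x_0(u)}h\Big)du,$$

$$W_\theta(y)=\rho^s\sum_{z\in\mathcal Z}\chi\Big(\frac{y-z}\rho\Big)\sum_{\beta\in\mathbb N_0^d}\theta_{z\beta}\,2^{-|\beta|}\Big(\frac{y-z}\rho\Big)^\beta.$$

The $\theta_{z\beta}$ are independent, with density $\cos^2(\pi t/2)$ on $[-1,1]$. The two priors are the laws of

$$v^j_\theta=v_0+\varepsilon(jg+W_\theta)\nu,\qquad j=0,1.$$

For $|\beta|\le m+1$, (2) gives $|\partial^\beta g|\le Ch^{s-|\beta|}$, and termwise differentiation gives $|\partial^\beta W_\theta|\le C\rho^{s-|\beta|}$. Since also $\int g\le Ch^{s+d-1}$,

$$\|g\|_s+\|W_\theta\|_s\le C,\qquad\int g^2\le Ch^{2s+d-1}.\tag{5}$$

For large $n$, both functions are supported in $G$. Fix $\varepsilon\in(0,1)$ so small that every $v=v^j_\theta$ satisfies (A2) and $\|v-v_0\|_s\le\eta$. The difference $\xi=x_v-x_0$ obeys

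$$\xi(t)=\int_0^t\big[v(x_v(u))-v(x_0(u))\big]du+\varepsilon\nu\int_0^t(jg+W_\theta)(x_0(u))\,du.\tag{6}$$

Gronwall's inequality gives $|\xi|+|\dot\xi|\le C(h^s+\rho^s)$, uniformly in $\theta$ and $t$. As $v_0$ is interior, (A3) follows for large $n$. Both priors are then supported in $\mathcal V$.

*Step 2: the distances are separated.* The curve $x_0$ meets at most $C/\rho$ of the cubes $z+(-\rho,\rho)^d$, and spends time at most $C\rho$ in each. By Lemma 1 and (4),

$$\mathbb E\sup_t\Big|\int_0^tW_\theta(x_0(u))\,du\Big|^2\le C\rho^{2s+1}=o(h^{2s}).$$

For $j=0$, (6) and Gronwall's inequality now give

$$D(v^0_\theta)=D(v_0)+o_{\mathbb P}(h^s).\tag{7}$$

Let $j=1$. The speed of $x_0$ is at most $L$, so $g(x_0(t))\ge ch^s$ on $[\tau_0,\tau]$. By (A3), $g(x_0(t))=0$ for $t<\tau_0-Ch$. Hence

$$A:=\varepsilon\int_{\tau_0}^\tau g(x_0(u))\,du\asymp h^s,\qquad\xi(\tau_0)=o_{\mathbb P}(h^s).$$

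Put $Y=\max_{[\tau_0,\tau]}|\xi|$. From (6), $Y\le A+Y/4+o_{\mathbb P}(h^s)$, and therefore

$$|\xi(\tau)-A\nu|\le Y/4+o_{\mathbb P}(h^s)\le A/3+o_{\mathbb P}(h^s).$$

Since $A<D(v_0)$ for large $n$,

$$D(v^1_\theta)\le|x_0(\tau)+\xi(\tau)-y_*|\le D(v_0)-2A/3+o_{\mathbb P}(h^s).\tag{8}$$

*Step 3: imitating the tube.* Reveal the labels $J_i$ to the statistician, and let $S_i,U_i$ be the corresponding values of $S,U$. Call observation $i$ *accurate* if $U_i\le1$.

Take an accurate $i$ with $g(X_i)\ne0$, and let $z_i$ be the point of $\rho\mathbb Z^d$ nearest to $X_i$. For large $n$, $z_i\in\mathcal Z$. Apply Lemma 2 to $u_0=(X_i-z_i)/\rho$ and to the other accurate points $(X_l-z_i)/\rho$ that lie in $(-1,1)^d$. Given $(X_i,J_i)$, its assumptions hold with

$$\mu=n\rho^d\,\mathbb P\{U\le1\}\le\lambda,$$

provided that $\lambda\le\lambda_0$. Denote the resulting $p$, $k$ and $\delta_1$ by $p^{(i)}$, $k_i$ and $\delta^{(i)}$. Let $M$ be the set of these $i$ for which $\delta^{(i)}\ge\max\{U_i,1/n\}$, and put

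$$f(y)=\sum_{i\in M}g(X_i)\,(\chi p^{(i)})\Big(\frac{y-z_i}\rho\Big).$$

Then $f(X_i)=g(X_i)$ for $i\in M$, and $f$ vanishes at every other accurate point. Moreover, $f=W_\Delta$ for a finitely supported array $\Delta$ that depends only on the design and the labels.

Put $\Xi=\sum_z\big(\sum_\beta|\Delta_{z\beta}|\big)^2$. At most $k_i+1\le2^{k_i}$ indices share the lattice point $z_i$. By the Cauchy–Schwarz inequality,

$$\Xi\le\rho^{-2s}\sum_{i\in M}g(X_i)^2\,2^{k_i}\|p^{(i)}\|_*^2.$$

Lemma 2, (4) and (5) yield

$$\mathbb E\,\Xi\le Cn\rho^{-2s}\,\mathbb E[\ell_n(U);U\le1]\int g^2\le C\lambda.\tag{9}$$

Since the cubes have bounded overlap, we also have

$$\int f^2\le C\rho^{2s+d}\,\Xi.\tag{10}$$

The remaining discrepancy will be hidden by the noise. With $0/0=0$, put

$$\Upsilon=\sum_{i=1}^n(g-f)^2(X_i)/S_i^2.$$

Let $\Omega$ be the event that no two design points lie within $\rho/n$ of each other. Then $\mathbb P(\Omega^c)\le Cn^{2-d}\rho^d\to0$.

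On $\Omega$, an accurate observation contributes to $\Upsilon$ only if $g(X_i)\ne0$ and $\delta^{(i)}<U_i$. Given $(X_i,J_i)$, the last event has probability at most $CU_i^d$. Since $d\ge2$, the expected contribution of the accurate observations on $\Omega$ is at most

$$Cn\rho^{-2s}\,\mathbb E[U^{d-2};0<U\le1]\int g^2\le C\lambda.$$

Given a label $J_i$ with $U_i>1$, the function $f$ is built from the other $n-1$ observations. It is independent of $X_i$, and the bound (9) still holds. By (10), the observations that are not accurate contribute at most

$$2n\rho^{-2s}\,\mathbb E[U^{-2};U>1]\Big(\int g^2+C\lambda\rho^{2s+d}\Big)\le C\lambda$$

in expectation. Thus

$$\mathbb E[\Upsilon;\Omega]\le C\lambda.\tag{11}$$

*Step 4: the laws of the data are close.* Condition on the design and the labels. Let $Q_j$ be the law of the responses under prior $j$. Let $Q'$ be the law of

$$\big(v_0(X_i)+\varepsilon W_{\theta+\Delta}(X_i)\nu+\zeta_i\big)_{i\le n}.$$

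This law is only used for comparison. The priors themselves do not depend on the design.

The laws $Q_0$ and $Q'$ are images of the laws of $\theta$ and $\theta+\Delta$ under the same Markov kernel. The function $\cos(\pi t/2)\mathbf 1_{\{|t|\le1\}}$ has a weak derivative of $L_2$ norm $\pi/2$. Therefore

$$H^2(Q_0,Q')\le\frac{\pi^2}4\sum_{z,\beta}\Delta_{z\beta}^2\le\frac{\pi^2}4\,\Xi.$$

Since $W_{\theta+\Delta}=W_\theta+f$, conditioning on $\theta$ and using (3) gives $H^2(Q',Q_1)\le\Upsilon$. By (9) and (11), the total variation distance between the two laws of the full data is at most $C\sqrt\lambda+o(1)$. Choose $\lambda$ so that this is eventually below $1/4$. The two error probabilities of any test between the priors then sum to at least $3/4$.

Given $\hat D$, decide $j=1$ when $\hat D<D(v_0)-A/3$. By (7) and (8), outside an event of probability $o(1)$, a wrong decision implies $|\hat D-D(v)|\ge A/6$. Under one of the priors, this inequality therefore has probability at least $3/8-o(1)$. This proves (L). □

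We turn to upper bounds. Choose open balls $B_1,\dots,B_Q$ in the unit ball with the following property. Interpolation by a polynomial of degree at most $m$ at any points $y_j\in B_j$ is uniquely solvable, and the coefficients are bounded by $C$ times the largest absolute value interpolated. Small balls around a unisolvent set have this property.

**Lemma 3.** *Let $\mathbb E|\zeta_1|^2\le d\sigma^2$ and $\rho=N^{-1/d}$. From $N$ observations one can construct $\tilde v$ such that $w=v-\tilde v$ satisfies, for all $y,y'$,*

$$\mathbb E|w(y)|^2\le C(\sigma^2+\rho^{2s}),\qquad\mathbb E|w(y)-w(y')|^2\le C(\sigma^2+\rho^{2s})\frac{|y-y'|^2}{\rho^2}.$$

*Proof.* For $z\in\rho\mathbb Z^d$, let $\rho_z$ be the least $r\in\{\rho,2\rho,4\rho,\dots\}$ such that each ball $z+rB_j$ contains a design point or a point of $G^c$. Then $\mathbb P\{\rho_z>2^k\rho\}\le Q\exp(-c2^{kd})$, so $\mathbb E\rho_z^{2s}\le C\rho^{2s}$.

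Select one such point in each ball, using only the design. Assign the exact response 0 to points of $G^c$, and let $P_z$ interpolate the selected responses. Let $E_z$ be $\rho_z^s$ plus the sum of the norms of their errors. Then $\mathbb EE_z^2\le C(\sigma^2+\rho^{2s})$.

Compare $P_z$ with the Taylor polynomial of $v$ at $z$. This shows that, on $z+[-\rho,\rho]^d$, the function $v-P_z$ is bounded by $CE_z$ and has Lipschitz constant at most $CE_z/\rho$. Put

$$\omega_z(y)=\prod_{l=1}^d(1-|y_l-z_l|/\rho)_+,\qquad\tilde v=\sum_z\omega_zP_z.$$

Then $w=\sum_z\omega_z(v-P_z)$. Each term satisfies the same two bounds on all of $\mathbb R^d$, and at most $2^{d+1}$ of the weights $\omega_z$ are nonzero at $y$ or $y'$. □

**Proposition 2.** *Let the noise be centered with $\mathbb E|\zeta_1|^2\le d\sigma^2$, where $\sigma\le1$, and let $N\ge2$. For each $q\in\mathcal C$ there is an estimator $\hat I_q$ based on $3N$ observations such that, uniformly in $q\in\mathcal C$ and $v\in\mathcal V$,*

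$$\mathbb E\sup_{t\le T}\Big|\hat I_q(t)-\int_0^tv(q(u))\,du\Big|^2\le Cr_N(\sigma)^2.\tag{12}$$

*Proof.* Put $h=r_N(\sigma)^{1/s}\le1$ and $\rho=N^{-1/d}$. Let $K$ be a bounded kernel supported in the ball of radius $b$, with integral 1 and vanishing moments of orders $1,\dots,m$. For $K_h=h^{-d}K(\cdot/h)$ we have $|K_h*v-v|\le Ch^s$. By (2), the function $\kappa(y)=\int_0^T|K_h(q(u)-y)|\,du$ satisfies

$$\kappa\le Ch^{1-d},\qquad\int\kappa\le C,\qquad\int\kappa^2\le Ch^{1-d}.$$

Construct $\tilde v$ from the first $N$ observations. For the two other groups of $N$ observations, form the residuals $R=V-\tilde v(X)$. Write these groups as $Z_i=(X_i,R_i)$ and $Z_j'=(X_j',R_j')$.

We take $\hat I_q(t)=\int_0^t\hat V(q(u))\,du$. The first choice of $\hat V$ is

$$\hat V(x)=K_h*\tilde v(x)+\frac1N\sum_iK_h(x-X_i)R_i.\tag{13}$$

Given $\tilde v$, its mean along $q$ is $K_h*v$. By Lemma 1, the left side of (12) is at most

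$$Ch^{2s}+\frac C{Nh^{d-1}}\sup_y\mathbb E\big[|R|^2\mid X=y\big].\tag{14}$$

By Lemma 3, the supremum is at most $C(\sigma^2+\rho^{2s})$. This proves (12) for $d\ge3$. It also proves (12) for $d=2$ when $\ell_N(\sigma/\rho^s)$ is below any fixed constant.

Now let $d=2$ and let $\ell_N(\sigma/\rho^s)$ exceed a large constant. Then $\sigma<\rho^s$ and $(\rho/h)^{2s+1}\ge\sqrt N/2$. Put

$$\delta=\max\{\sigma/\rho^s,\ h/\rho\},\qquad\Lambda=\log(1/\delta).$$

We have $\Lambda\ge1$ and $\Lambda\ge c\,\ell_N(\sigma/\rho^s)$. Define the probability density

$$\psi(z)=\frac{\mathbf 1\{b\delta\rho<|z|<b\rho\}}{2\pi\Lambda|z|^2}.$$

Replace (13) by

$$\hat V(x)=K_h*\tilde v(x)+\frac1{N^2}\sum_{i,j}F_x(Z_i,Z_j'),$$

where

$$F_x(Z,Z')=K_h(x-X)\,\psi(X-X')(R-R')+(K_h*\psi)(x-X')R'.$$

For $x$ on $q$, these weights vanish unless the points concerned are within $2b$ of $x$, so there are no boundary terms. Conditionally on $\tilde v$,

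$$\mathbb E[F_x\mid Z]=K_h(x-X)\big(R-\psi*w(X)\big)+K_h*\psi*w(x),$$

$$\mathbb E[F_x\mid Z']=\int K_h(x-y)\psi(y-X')w(y)\,dy.$$

In particular, $\hat V$ again has mean $K_h*v$. Hoeffding's decomposition splits its centered part into two single sums and a degenerate double sum. We apply Lemma 1 to each of them and then average over $\tilde v$.

For the sum over the $Z_i$, Lemma 3 and Minkowski's inequality give

$$\big(\mathbb E|w(y)-\psi*w(y)|^2\big)^{1/2}\le C\rho^{s-1}\int|z|\psi(z)\,dz\le C\rho^s/\Lambda.$$

Its contribution to (12) is therefore at most $C(\sigma^2+\rho^{2s}/\Lambda^2)/(Nh)$.

The sum over the $Z_j'$ contributes at most $CN^{-1}\rho^{2s}\int(\kappa*\psi)^2$, again by Minkowski's inequality. Applying (2) on dyadic annuli gives

$$\sup_y\int_0^T\psi(q(u)-y)\,du\le\frac C{\Lambda\delta\rho}\le\frac C{\Lambda h}.$$

Thus $\kappa*\psi\le C/(\Lambda h)$. Since $\int\kappa*\psi\le C$, this contribution is at most $C\rho^{2s}/(Nh\Lambda)$.

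Only the first summand of $F_x$ enters the degenerate part. That part contributes at most

$$\frac C{N^2h}\int\psi(z)^2\big(\sigma^2+\rho^{2s-2}|z|^2\big)dz\le\frac C{N^2h}\Big(\frac{\sigma^2}{\Lambda^2\delta^2\rho^2}+\frac{\rho^{2s-2}}\Lambda\Big)\le\frac{C\rho^{2s}}{Nh\Lambda},$$

because $\sigma\le\delta\rho^s$ and $N\rho^2=1$.

Together with the bias, these bounds give

$$Ch^{2s}+\frac{C(\sigma^2+\rho^{2s}/\Lambda)}{Nh}\le Ch^{2s}.\qquad\square$$

*Proof of Theorem 1.* We first prove (L). In Proposition 1 take $S=\sigma$ and $\rho=(\lambda/n)^{1/d}$. The first condition of (4) holds because $\mathcal I\le1$. Define $h$ by equality in the second.

The function $t^2\ell_n(t)$ is bounded for $t\le1$, and $\ell_n(t)$ is bounded for $t\ge1$, uniformly in $n$. Multiplying the argument of $\ell_n$ by a constant changes its value by a bounded factor. Hence, uniformly in $\sigma$,

$$\frac{\rho^{2s}}{\mathcal I'}=\frac{\max\{\sigma^2,\rho^{2s}\}}{\ell_n(\sigma/\rho^s)}\asymp\sigma^2+\frac{n^{-2s/d}}{\ell_n(\sigma n^{s/d})}.$$

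Thus $h^s\asymp r_n(\sigma)\to0$. The third condition of (4) follows from

$$r_n(\sigma)\ge\frac{n^{-\vartheta(0)}}{\sqrt{\log(e+n)}},\qquad d\,\vartheta(0)=s+\frac s{2s+d-1}<s+\frac12.$$

Proposition 1 applies to every sequence $\sigma_n\in[0,1]$ with the same $c$, so $n_0$ can also be chosen independently of $\sigma$. Taking $S=0$ gives (L) with $r_n(0)$ for an arbitrary noise law.

To prove (U), write $r_N=r_N(\sigma)$. For $N\le n$,

$$\ell_n(\sigma n^{s/d})\le\ell_N(\sigma N^{s/d})+\log(n/N)\le(n/N)\,\ell_N(\sigma N^{s/d}).$$

It follows that

$$r_N\le(n/N)^{s+2}r_n.\tag{15}$$

On continuous curves use the norm $\|q\|_\circ=\sup_t\exp(-2^{s+4}L_1t)|q(t)|$, which is equivalent to the uniform norm. The Picard map $q\mapsto a+\int_0^\cdot v(q(u))\,du$ fixes $x_v$ and has Lipschitz constant at most $2^{-s-4}$ in this norm. By the Arzelà–Ascoli theorem, $\mathcal C$ contains a finite $r_{2^k}$-net $\mathcal C_k$.

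Take disjoint blocks of $3\cdot2^k$ observations, $k=1,\dots,k_n$, with $k_n$ as large as possible. Then $2^{k_n}\asymp n$. Fix $q_0\in\mathcal C$. Given $q_{k-1}$, compute $a+\hat I_{q_{k-1}}$ from block $k$, and let $q_k$ be a nearest element of $\mathcal C_k$. Then

$$\|q_k-x_v\|_\circ\le2\|a+\hat I_{q_{k-1}}-x_v\|_\circ+r_{2^k}.$$

Block $k$ is independent of $q_{k-1}$. By Proposition 2, the errors $e_k=\mathbb E\|q_k-x_v\|_\circ$ satisfy $e_k\le2^{-s-3}e_{k-1}+Cr_{2^k}$. By (15),

$$\frac{e_k}{r_{2^k}}\le\frac12\,\frac{e_{k-1}}{r_{2^{k-1}}}+C.$$

Since $e_0/r_1\le C$, these ratios are bounded. The estimator $\hat X_n=q_{k_n}$ satisfies (U), again by (15). □

*Proof of Theorem 2.* Suppose first that a fixed noise law satisfies (3) with

$$\mathbb P\{S\le t\}\le Ct^\alpha,\qquad t>0,\tag{16}$$

where $0<\alpha<2$. Splitting the range of $U$ dyadically gives

$$\mathcal I\le\mathcal I'\le C\rho^{\alpha s}\sum_{k\in\mathbb Z}2^{\alpha k}\log(e+2^{-k})\min\{1,4^{-k}\}\le C\rho^{\alpha s}.$$

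Thus (4) holds with $\rho=cn^{-1/(\alpha s+d)}$ and $h^{2s+d-1}=\rho^{2s+d}$, if $c$ is small. Proposition 1 gives (L) with rate $n^{-\vartheta(\alpha)}$. It remains to check (16) and prove (U) in each part.

(a) For $|t|<1/2$ and $k\in\mathbb Z$, put

$$\Theta(t)=\log_2\frac{1+2t}{1-2t},\qquad\varphi_k(t)=\cos\Big(\frac\pi2(\Theta(t)-k)\Big)\mathbf 1\{|\Theta(t)-k|<1\}.$$

Then $\sum_k\varphi_k^2=1$. Since $\Theta'\asymp2^{|\Theta|}$, we have $\int\varphi_k^2\asymp2^{-|k|}$ and $\int(\varphi_k')^2\le C2^{|k|}$.

Independently for each coordinate $l$, attach to $\zeta^{(l)}$ the label $J^{(l)}=k$ with probability $\varphi_k^2(\zeta^{(l)})$. Given this label, the coordinate has density $\varphi_k^2/\int\varphi_k^2$. Hence (3) holds with $S=c\min_l2^{-|J^{(l)}|}$, and (16) holds with $\alpha=1$.

For (U), fix a sequence that is uniformly dense in $\mathcal V$. Given $N$ observations, let $\tilde v$ be its first element for which all residuals lie in $(-1/2,1/2)^d$. Such an element exists almost surely. Put $w=v-\tilde v$, and fix a point $y$, a coordinate $l$ and $r\in(0,1]$.

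With probability at least $1-2Q\exp(-cNr^{s+d})$, every ball $y+rB_j$ contained in $G$ has a design point with $\zeta_i^{(l)}>1/2-r^s$ and one with $\zeta_i^{(l)}<-1/2+r^s$. At the first, $w^{(l)}<r^s$. At the second, $w^{(l)}>-r^s$. By continuity, the ball contains a point where $|w^{(l)}|\le r^s$. A ball that meets $G^c$ contains a zero of $w$.

The interpolation property, applied to the Taylor polynomial of $w^{(l)}$ at $y$, now gives $|w^{(l)}(y)|\le Cr^s$. Since $|w|\le2L$, integrating this tail bound yields

$$\mathbb E|w(y)|\le CN^{-s/(s+d)}.$$

For a new observation, let $R$ be $V-\tilde v(X)$ with each coordinate rounded to the nearest integer. Given $X$ and $\tilde v$, the variable $R^{(l)}$ takes the two integer values adjacent to $w^{(l)}(X)$. Its mean is $w^{(l)}(X)$ and its variance is at most $|w^{(l)}(X)|$. Consequently,

$$\mathbb E[R\mid X,\tilde v]=w(X),\qquad\mathbb E\big[|R|^2\mid X=y\big]\le CN^{-s/(s+d)}.$$

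Use these rounded residuals in (13), with $h^{2s+d-1}=N^{-1-s/(s+d)}$. Then (14) gives (12) with $N^{-\vartheta(1)}$ in place of $r_N(\sigma)$. This rate satisfies (15), so the iteration in the proof of Theorem 1 gives (U).

(b) Let $\mathbb P\{J=k\}$ be proportional to $2^{-\alpha|k|}$, $k\in\mathbb Z$. Let $\zeta^0$ be independent of $J$, with independent coordinates of density $\cos^2(\pi t/2)$ on $[-1,1]$. With $\mathbf e_1$ the first coordinate vector, put

$$\zeta=(2L+3)J\mathbf e_1+2^{-|J|}\zeta^0.$$

This law is centered and has a density and exponential tails. It satisfies (3) and (16) with $S=c2^{-|J|}$.

Since $|v|\le L$, the label $J_i$ is the integer nearest to $V_i^{(1)}/(2L+3)$, so it is observed. Put $\sigma=n^{-s/(\alpha s+d)}$. Keep the observations with $2^{-|J_i|}\le\sigma$, and subtract $(2L+3)J_i\mathbf e_1$ from their responses. With probability at least $1-e^{-cN}$, there are at least

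$$N=\lfloor cn\sigma^\alpha\rfloor\asymp n^{d/(\alpha s+d)}$$

of them. If there are fewer, output a fixed curve of $\mathcal C$.

Given the selection, the retained observations satisfy (A1), with centered noise of second moment at most $d\sigma^2$. Since $N^{-s/d}\asymp\sigma$, Theorem 1 bounds the risk by

$$Cr_N(\sigma)+Ce^{-cN}\le C(\sigma^2/N)^{s/(2s+d-1)}\le Cn^{-\vartheta(\alpha)}.\qquad\square$$
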